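# The Limits of Greedy Ordering in Submodular Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular meta-learning, introduced by Adibi, Mokhtari and Hassani, selects $l$ items shared by all tasks and $r$ personal items for each task. Their training algorithms consist of greedy updates and differ in the order of those updates. We determine how much can be gained by choosing this order. For $l\ge 4r$, we construct one instance that is hard for all orders at once. Up to an $O(1/l)$ term, every order falls short of $1-1/e$ by a constant times the area between its schedule and the diagonal, and we prove a guarantee of the same form. Hence, for every fixed $r$ and large $l$, no order reaches $1-1/e$, even one chosen in hindsight and separately for each task. For $r=1$ and large $l$, the best order has worst-case ratio between $0.608$ and $0.613$. We also show that the ratio of Meta-Greedy, previously analyzed as $0.53$, is $0.547\ldots$, and that Randomized meta-Greedy converges to $1-1/e$ at rate $\Theta(1/\sqrt r)$. The lower bounds are unconditional and do not depend on tie-breaking.

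## 1 Introduction

Meta-learning prepares, from past tasks, a starting point that is cheap to adapt to a new task [2]. In the discrete version of Adibi, Mokhtari and Hassani [1], tasks are monotone submodular functions and the starting point is a set. Training builds this shared set together with one small personal set per training task.

A greedy method must decide in each round which of these sets to extend, and [1] identifies this as the main design difficulty. It proposes two solutions. Meta-Greedy tries the two extreme orders and keeps the better result, with a stated ratio of $0.53$. Randomized meta-Greedy interleaves the updates at random and approaches $1-1/e$ as both budgets grow. No hard instance is given for either method. This leaves open whether the analyses are tight, and whether a better order would remove the loss altogether. The second question matters most when the personal budget is small, which is the regime the framework was designed for.

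**Contributions.** We answer both questions.

- We prove that the worst-case ratio of Meta-Greedy lies between $0.5474$ and $0.5480$.
- We show that the loss of an order is governed by an area, on a single instance that defeats all orders. If each task is personalized in at most $p$ batches, the best possible ratio for large $l$ is $1-1/e-\Theta(1/p)$. With one personal item, no order guarantees more than $0.613$.
- We remove the logarithmic factor from the error term of Randomized meta-Greedy and show that the resulting rate is optimal for that algorithm.

### 1.1 Related work

**Submodular Meta-Learning.** The problem and both algorithms are from [1]. Tang and Yuan [3] study an adaptive extension and give a $1/2$-approximate two-phase policy for monotone tasks. We know of no earlier bound that separates the best greedy order for this problem from $1-1/e$.

**Greedy Orders for Partition Matroids.** Giving each set its own copy of the ground set turns training into submodular maximization over a partition matroid. Every order therefore achieves $1/2$ [4], and continuous greedy achieves $1-1/e$ [5]. Our lower bounds measure the cost of using plain greedy updates.

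The closest earlier work is by Buchbinder, Feldman, Filmus and Garg [6]. For parts of capacity one, they place the ratio of a random order between $0.5096$ and $19/33$. They also give a three-part example on which every order obtains $7/12$. As in that example, we supply a misleading item for each history. Their instance needs three pairwise interacting parts, whereas personal sets of different tasks never interact, so a different construction is required. Proportional interleaving of parts also appears in the block-greedy methods of Chen, Chen and Crawford [7]. Our Proposition 1 is a linear form of the refined greedy bounds studied by Kulik, Schwartz and Shachnai [8].

## 2 Problem Statement: Greedy Orders

**Setup.** Let $f_1,\dots,f_m:2^V\to\mathbb R_+$ be monotone and submodular. Let $l,r\ge1$ and $k=l+r$. The training problem of [1] is

$$\mathrm{OPT}=\max_{|S_{\rm tr}|\le l}\ \sum_{i=1}^m\ \max_{|S_i|\le r} f_i(S_{\rm tr}\cup S_i).\tag{1}$$

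We write $f(T\mid U)=f(T\cup U)-f(U)$ for the gain of $T$ at $U$, and $z_+=\max\{z,0\}$.

**Orders.** All sets start empty. A *shared update* adds to $S_{\rm tr}$ an item $v$ maximizing $\sum_i f_i(v\mid S_{\rm tr}\cup S_i)$. A *personal update* of task $i$ adds to $S_i$ an item maximizing $f_i(v\mid S_{\rm tr}\cup S_i)$. An *order* $\pi$ is any sequence of $l$ shared updates and $r$ personal updates of each task. Its value $\mathrm{val}(\pi)$ is $\sum_i f_i(S_{\rm tr}\cup S_i)$ at the end. A bound on all orders applies to every rule for choosing one, including adaptive rules, randomized rules and exhaustive search.

**Schedules and area.** The *schedule* $w_i\in\{\mathsf s,\mathsf p\}^k$ of task $i$ lists the shared updates ($\mathsf s$) and that task's personal updates ($\mathsf p$) as they occur. An order is *synchronous* if all tasks have the same schedule.

Draw a schedule as a path from $(0,0)$ to $(1,1)$, where $\mathsf s$ increases $x$ by $1/l$ and $\mathsf p$ increases $y$ by $1/r$. The area between this path and the diagonal is

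$$A(w)=\int|x-y|\,dx .$$

**The algorithms of [1].** Meta-Greedy runs the synchronous schedules $\mathsf s^l\mathsf p^r$ and $\mathsf p^r\mathsf s^l$ and returns the better solution. Randomized meta-Greedy is also synchronous. It draws letters independently, choosing $\mathsf s$ with probability $l/k$, until one budget is spent, and then spends the other.

## 3 Limits of Greedy Algorithms for Submodular Meta-Learning

All proofs are in the supplementary material. In each hard instance, every update under consideration has a unique maximizer.

### 3.1 Meta-Greedy

We first compare greedy with a weighted list of items, which may be longer than its budget.

**Proposition 1.** *Let $f$ be monotone and submodular with $f(\emptyset)=0$, and let $G$ be the value after $n$ greedy steps. For any items $v_1,\dots,v_N$, put $d_j=f(v_j\mid\{v_1,\dots,v_{j-1}\})$. If $\delta_j\in[0,1)$ and $-\sum_j\ln(1-\delta_j)\le n$, then $G\ge\sum_j\delta_jd_j$.*

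We use this to compare the second phase of each run with both the optimum and the first phase of the other run.

**Theorem 3.1.** *(a) For all budgets, Meta-Greedy obtains at least $0.5474\,\mathrm{OPT}$.*

*(b) For all sufficiently large multiples $l,r$ of $10$ with $l\ge4r$, there is an instance on which it obtains less than $0.5480\,\mathrm{OPT}$.*

The condition $l\ge4r$ includes the split $l=0.8k$ used in the experiments of [1].

### 3.2 Arbitrary Orders

Staying close to the diagonal is enough for a good ratio.

**Proposition 2.** *For all budgets, a synchronous order with schedule $w$ obtains at least $(1-1/e-A(w))\,\mathrm{OPT}$.*

Our main result is a converse in which the instance is fixed before the order.

**Theorem 3.2.** *For every $r\ge1$ and $l\ge\max\{4r,100\}$, there is an instance on which every order $\pi$ satisfies*

$$\frac{\mathrm{val}(\pi)}{\mathrm{OPT}}\le 1-\frac1e-\frac1{3000}\cdot\frac1m\sum_{i=1}^mA(w_i)+\frac1{2l}.$$

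The difficulty is that an item designed to mislead one order is available to all the others, and may help them. We therefore build each item from two pieces. The first piece depends only on the type and number of the update, and makes the item's gain track that of the optimal items. The second has a fixed size, but its location depends on the history. No item can then outperform the one intended for the current history. The second pieces are placed so that the remaining value shifts toward the side that has spent more of its budget.

Call a maximal run of letters $\mathsf p$ a *batch*.

**Corollary 1.** *Let $1\le p\le r$ and $l\ge\max\{4r,12000p\}$. Some synchronous order with at most $p$ batches guarantees the ratio $1-1/e-\frac3{2p}$. On the instance of Theorem 3.2, every order with at most $p$ batches per task has ratio at most $1-1/e-\frac1{24000p}$.*

The case $p=r$ covers all orders. For $r=1$ we obtain much sharper constants.

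**Theorem 3.3.** *Let $r=1$.*

*(a) For all sufficiently large $l$, there is an instance on which every order obtains at most $0.613\,\mathrm{OPT}$.*

*(b) For $l\ge300$, the best of the $l+1$ synchronous schedules, run with a common deterministic tie-breaking rule, obtains at least $0.608\,\mathrm{OPT}$.*

### 3.3 Randomized Algorithm

For $r\le l$, the error term proved in [1] has order $\sqrt{\log r/r}$. Estimating the expected area gives the true rate.

**Theorem 3.4.** *For all budgets, Randomized meta-Greedy obtains in expectation at least*

$$\Big(1-\frac1e-\frac23\sqrt{\frac1l+\frac1r}\Big)\mathrm{OPT}.$$

*There is a constant $c>0$ such that, for all large $r$ and all $l\ge4r$, its expected value on some instance is at most $(1-1/e-c/\sqrt r)\,\mathrm{OPT}$.*

**Remark 1.** Like the guarantees of [1], our results concern the training objective (1). The hard instances have many tasks and large ground sets, and we prove no lower bound for $l<4r$. The constants in Theorem 3.2 are not optimized, and small numerical gaps remain in Theorems 3.1 and 3.3.

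## 4 Numerical Comparison

The table evaluates the proved guarantees at $l=4r$, rounded down. Its last row uses $A((\mathsf{sspss})^r)=1/(4r)$.

| Method | $r=5$ | $r=100$ | $r=10^4$ |
|---|---|---|---|
| Meta-Greedy, as stated in [1] | 0.53 | 0.53 | 0.53 |
| Meta-Greedy, Theorem 3.1 | 0.547 | 0.547 | 0.547 |
| Randomized, bound of [1] | vacuous | 0.289 | 0.596 |
| Randomized, Theorem 3.4 | 0.298 | 0.557 | 0.624 |
| Schedule $(\mathsf{sspss})^r$, Proposition 2 | 0.582 | 0.629 | 0.632 |

Entries below $1/2$ are superseded by the general bound of [4].

## Broader Impact

This work is theoretical. Its bounds describe worst cases and do not predict performance on typical recommendation data.

# Supplementary Material

## 5 Reduction to Two Blocks

**For the guarantees.** Let $X=V$ and $Y=V^m$, regarded as disjoint sets, and define

$$F(U)=\sum_i f_i\big((U\cap X)\cup\{v_i:v\in U\cap Y\}\big).$$

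This function is monotone and submodular. In a synchronous order, $\mathsf s$ adds an item of largest gain in $X$, and $\mathsf p$ adds one of largest gain in $Y$. Subtracting $F(\emptyset)\ge0$ and rescaling, we may assume that $F(\emptyset)=0$ and $\mathrm{OPT}=F(O_X\cup O_Y)=1$. Here $O_X\subseteq X$ and $O_Y\subseteq Y$ have sizes at most $l$ and $r$.

**For the hard instances.** Let $g$ be nonnegative, monotone and submodular on a finite set $X\sqcup Y$, with $g(O_X\cup O_Y)=1$ for sets of these sizes. Let $\mathcal W$ be the set of all prefixes of some family of schedules.

A *play* assigns an item $v_w$ to each nonempty $w\in\mathcal W$. Writing $G_w$ for the set of items assigned to the nonempty prefixes of $w$, we require:

- **(P1)** If $w\mathsf s\in\mathcal W$, then $v_{w\mathsf s}\in X$, and its gain at $G_w$ is positive and maximal in $X$.
- **(P2)** If $w\mathsf p\in\mathcal W$, then $v_{w\mathsf p}\in Y$, and its gain at $G_w$ is maximal in $Y$ and strictly exceeds every gain in $X$.

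**Lemma 1.** *Given a play and $\varepsilon>0$, for all large $m$ there is an instance of (1) with $\mathrm{OPT}\ge m$ and the following property. Every order whose schedules lie in $\mathcal W$ meets no ties and has value at most $\sum_i(g(G_{w_i})+\varepsilon)$.*

*Proof.* By adding parallel copies, make the items $v_w$ distinct. Let $N$ be the total number of items. Let $\chi(U)=1$ if $U=G_w$ for some nonempty $w$, and $\chi(U)=0$ otherwise. Put

$$\psi(U)=2N|U|-|U|^2+\chi(U).$$

The quadratic part has first differences at least $1$ and second differences $-2$. Those of $\chi$ are at least $-1$ and at most $2$, respectively. So $\psi$ is monotone and submodular.

Let $\tilde g=g+\varepsilon'\psi$. For $v\notin G_w$, we have $\chi(G_w\cup\{v\})=1$ exactly when $v$ is $v_{w\mathsf s}$ or $v_{w\mathsf p}$. For small $\varepsilon'>0$, therefore, $v_{w\mathsf s}$ is the unique best item of $X$ under $\tilde g$, the item $v_{w\mathsf p}$ is the unique best item of $X\cup Y$, and $g\le\tilde g\le g+\varepsilon$.

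Take $V=X^m\sqcup(\{1,\dots,m\}\times Y)$ and

$$f_i(S)=\tilde g\big(\{v_i:v\in S\cap X^m\}\cup\{u:(i,u)\in S\}\big).$$

Each $f_i$ is monotone and submodular. The constant tuples over $O_X$, together with the sets $\{i\}\times O_Y$, show that $\mathrm{OPT}\ge m$.

Suppose inductively that each task $i$ currently sees $G_{u_i}$, where $u_i$ is its schedule so far. A personal update of task $i$ must choose $(i,v_{u_i\mathsf p})$. In a shared update, the unique best tuple is $(v_{u_1\mathsf s},\dots,v_{u_m\mathsf s})$. Its total gain is at least $m$ times a positive constant, while an item $(i,u)$ gains at most $\max\tilde g$. For large $m$ the tuple is chosen, which completes the induction. ∎

**Coverage convention.** In all our constructions, $\Omega=\Omega_X\sqcup\Omega_Y$ is a nonatomic probability space. Items are subsets of $\Omega\times[0,1)$, and $g$ is the measure of their union. The set $O_X$ consists of the $l$ items $\Omega_X\times[\frac{i-1}l,\frac il)$. The set $O_Y$ consists of the analogous $r$ items over $\Omega_Y$.

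Every other item is a *decoy* $D\times[0,1)$, which we identify with $D\subseteq\Omega$. Plays use only decoys. Thus, when the uncovered measures of $\Omega_X$ and $\Omega_Y$ are $a$ and $b$, each item of $O_X$ gains $a/l$ and each item of $O_Y$ gains $b/r$.

## 6 Proof of Proposition 1

Assume $G<\sum_jd_j$, since otherwise the claim is clear. Let $G_t$ be the value after $t$ steps, and let $\lambda_t=G_{t+1}-G_t$. For any index set $I$, submodularity gives

$$\sum_{j\in I}d_j\le f(\{v_j:j\in I\})\le G_t+|I|\lambda_t.$$

Hence $G_t\ge\Psi(\lambda_t)$, where $\Psi(\lambda)=\sum_j(d_j-\lambda)_+$.

Let $\Lambda$ be the inverse of $\Psi$ on $[0,\max_jd_j]$, and put $\lambda=\Lambda(G)>0$. Since $\Lambda(z)\le\lambda_t$ for $z\in[G_t,G_{t+1}]$,

$$n\le\int_0^G\frac{dz}{\Lambda(z)}=\int_\lambda^\infty\frac{|\{j:d_j>u\}|}{u}\,du=\sum_j\Big(\ln\frac{d_j}\lambda\Big)_+ .$$

For $d\ge0$ and $\delta\in[0,1)$ we have

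$$(d-\lambda)_+\ge\delta d+\lambda\Big(\ln\frac d\lambda\Big)_++\lambda\ln(1-\delta).$$

If $d\ge\lambda$, this is $\ln z\le z-1$ at $z=(1-\delta)d/\lambda$. If $d<\lambda$, it follows from $\ln(1-\delta)\le-\delta$. Summing over $j$ and using the condition on the weights gives $G=\Psi(\lambda)\ge\sum_j\delta_jd_j$. ∎

## 7 Proof of Theorem 3.1

### Part (a)

**Weights.** Put $\mu=0.135$, $q=0.409$ and $\nu=1-q-2\mu=0.321$. On $[0,1]$ define

$$h(t)=0.544\,e^{\min\{t-0.41,\,0\}},\qquad H(t)=\int_t^1h,\qquad \delta(t)=(h(t)-q)_+ .$$

Then $0\le\delta\le\mu$ and $h\le q+\delta$. The function $h+H$ equals $0.544\cdot1.59=0.86496$ on $[0,0.41]$ and decreases afterwards. Therefore

$$h+H\le1-\mu,\qquad H(0)=0.86496-0.544e^{-0.41}>0.5039.$$

Also $\int_0^1\delta=1.59\mu-q\ln(0.544/q)<0.098$. By convexity, $-\ln(1-z)\le1.075z$ on $[0,\mu]$. Thus

$$-\ln q-\int_0^1\ln(1-\delta)<0.8941+0.1054<1.\tag{2}$$

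**The first phases.** Let $\theta_1,\theta_2$ be the values of $\mathsf s^l\mathsf p^r$ and $\mathsf p^r\mathsf s^l$. Let $C_X,C_Y$ be the sets chosen in their first phases, and put

$$P_X=F(O_X\mid C_Y),\qquad P_Y=F(O_Y\mid C_X).$$

List $C_X$ in greedy order as $c_1,\dots,c_l$, with prefixes $C^i$. Define step functions $\alpha,\beta,d$ by setting, on $[\frac{i-1}l,\frac il)$,

$$\alpha+\beta=lF(c_i\mid C^{i-1}),\quad \beta=lF(c_i\mid C^{i-1}\cup O_X),\quad d=lF(c_i\mid C^{i-1}\cup O_X\cup C_Y).$$

Submodularity gives $\alpha\ge0$ and $0\le d\le\beta$. The function $R(t)=F(O_X)-\int_0^t\alpha$ is nonincreasing and satisfies $R(i/l)=F(O_X\mid C^i)$. The greedy rule therefore gives $\alpha+\beta\ge R$.

Since $F(C_X\cup O_X)\ge1-P_Y$, we also have

$$\int_0^1d=F(C_X\cup C_Y\cup O_X)-F(C_Y)-P_X\ge1-P_Y-F(C_Y)-P_X,\tag{3}$$

$$P_Y\ge1-F(O_X)-\int_0^1\beta.\tag{4}$$

**The second phases.** Apply Proposition 1 to $F(\cdot\mid C_Y)$ on $X$, listing $O_X$ and then $c_1,\dots,c_l$. Give the items of $O_X$ weight $1-q$, and give $c_i$ the average of $\delta$ over its interval. These weights are admissible by (2) and Jensen's inequality. We obtain

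$$\theta_2\ge F(C_Y)+(1-q)P_X+\int_0^1\delta d.$$

Using $\delta d\ge\mu d-(\mu-\delta)\beta$ and (3),

$$\theta_2\ge\mu+(1-\mu)F(C_Y)+(1-q-\mu)P_X-\mu P_Y-\int_0^1(\mu-\delta)\beta.$$

Add the corresponding inequality for $\theta_1$, in which the blocks are exchanged. This gives $\theta_1+\theta_2\ge T_X+T_Y$, where

$$T_X=\mu+(1-\mu)F(C_X)+\nu P_Y-\int_0^1(\mu-\delta)\beta$$

and $T_Y$ is defined symmetrically. By (4) and $F(C_X)=\int_0^1(\alpha+\beta)$,

$$T_X\ge\mu+\nu(1-F(O_X))+\int_0^1\big[(1-\mu)\alpha+(q+\delta)\beta\big].$$

The integrand is at least $h(\alpha+\beta)+H\alpha\ge hR+H\alpha=-(HR)'$. Hence

$$T_X\ge\mu+\nu+(H(0)-\nu)F(O_X).$$

Finally, $H(0)>\nu$ and $F(O_X)+F(O_Y)\ge1$. So $\theta_1+\theta_2\ge1-q+H(0)>1.0949$, and the larger value exceeds $0.5474$. ∎

### Part (b)

Let $\Omega_X$ and $\Omega_Y$ have measure $1/2$. We describe the decoys of either block, writing $n\in\{l,r\}$ for its budget. Limits are taken as $l,r\to\infty$.

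**First-phase decoys.** Set $R_0=1/2$ and $R_i=R_{i-1}-(R_{i-1}-\beta_i)/n$, where

$$\beta_i=\begin{cases}0,&i\le0.1n,\\0.1,&0.1n<i\le0.4n,\\R_{i-1},&0.4n<i\le n.\end{cases}$$

Then $R_n\to R=0.1+(e^{-0.1}/2-0.1)e^{-0.3}=0.361078\ldots$

The block has a *chain* of $n$ disjoint decoys. The $i$-th has a *home part* of measure $(R_{i-1}-\beta_i)/n$ in the block's own half, and an *away part* of measure $\beta_i/n$ in the other half. Call it *late* if $i>0.4n$.

Place the away parts first; their total measure tends to $0.03+0.6R<1/2$. Then place the home parts of each chain inside the late decoys of the other chain, taking equal measure from each late decoy. They fit because $1/2-R<0.6R$.

**Second-phase decoys.** Suppose the other block's whole chain has been chosen. Then this block's home parts are covered, and its non-late chain decoys gain at most $0.1/n$. Let $P$ be the uncovered measure of its own half, and let $d/n$ be the gain of each of its late decoys. Initially

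$$P\to P_0=0.47-0.6R=0.253353\ldots,\qquad d\to d_0=R-\frac{1/2-R}{0.6}=0.129541\ldots$$

We define $n$ further decoys in sequence. Given the current $(P,d)$, let $(P',d')$ solve

$$d'=\min\{d,P'\},\qquad (P-P')+0.6(d-d')=P/n.$$

The next decoy consists of uncovered measure $P-P'$ from the block's own half and uncovered measure $(d-d')/n$ from each late decoy. Its gain is $P/n$, and $d\le P$ is preserved.

Each step lowers $\ln P+0.6\ln d$ by $1/n+O(1/n^2)$. Because $P_0/e<d_0$, the two quantities coincide by the end. Their common final value therefore tends to

$$\lambda=(P_0d_0^{0.6}/e)^{1/1.6}=0.105450\ldots$$

**This is a play.** Each of the two schedules takes one block's chain and then the other block's second-phase decoys.

In a first phase, the designated decoy gains $R_{i-1}/n$. This equals the gain of an optimal item of the block and is at least the measure of every unused decoy of the block.

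In a second phase, the designated decoy gains $P/n$, which again equals the gain of an optimal item. Later second-phase decoys are smaller. Chain decoys gain at most $\max\{d,0.1\}/n\le P/n$.

It remains to check the strict inequality in (P2). In $\mathsf p^r\mathsf s^l$, personal gains exceed $0.36/r$, while items of $X$ have measure at most $0.5/l$. In $\mathsf s^l\mathsf p^r$, personal gains exceed $0.1/r$, while items of $X$ gain at most $0.37/l$ by then. Both comparisons are strict for $l\ge4r$.

The value of either schedule tends to

$$(1/2-R)+(1/2-P_0)+(P_0-\lambda)+0.6(d_0-\lambda)=\tfrac12+0.6R-1.6\lambda=0.54792\ldots$$

Lemma 1 completes the proof. ∎

## 8 Proof of Proposition 2

Along any schedule, $x-y$ starts and ends at $0$. So for every continuous $\varphi$,

$$\int\varphi(x-y)\,dx=\int\varphi(x-y)\,dy.\tag{5}$$

Replace $F$ by $\min\{F,1\}$. This preserves monotonicity and submodularity, and greedy choices remain greedy. For the current set $U$, let

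$$a=F(O_X\mid U),\qquad b=F(O_Y\mid U\cup O_X).$$

Both lie in $[0,1]$ and never increase, and $a+b=1-F(U)$. A shared update gains at least $a/l$, and a personal update gains at least $b/r$.

Consider $\Phi=e^xa+e^yb$. In a shared update from $x$ to $x'=x+1/l$, the decreases of $a$ and $b$ are nonnegative and sum to at least $a/l$. Hence

$$\Phi'-\Phi\le a\Big(e^{x'}-e^x-\frac{\min\{e^{x'},e^y\}}l\Big)\le\int_x^{x'}(e^s-e^y)_+\,ds\le e\int_x^{x'}(s-y)_+\,ds.$$

Personal updates satisfy the symmetric bound. Initially $\Phi=1$. Summing over all updates and using (5), the final set satisfies

$$e\,(1-F(U))\le1+e\int(x-y)_+\,dx+e\int(y-x)_+\,dy=1+eA(w).\qquad∎$$

## 9 Proof of Theorem 3.2

We first specify the uncovered measures after every history, and then construct decoys that realize them.

**The target measures.** Let $\eta=0.001$ and $\theta=1-1/l$. For a word with $i\le l$ letters $\mathsf s$ and $j\le r$ letters $\mathsf p$, put $z=i/(l-1)$ and $y=j/r$. Primes denote values after one more letter.

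Define numbers $b,M$ recursively, starting from $b=0.26$ and $M=1$. The letter $\mathsf p$ changes neither. For the letter $\mathsf s$, let $u=\eta$ if $z'\ge y$ and $u=-\eta$ otherwise, and set

$$b'=\theta b-\frac ul,\qquad M'=\theta M+\frac\eta l\,|z'-y|.\tag{6}$$

Finally, put

$$a=M+b(z-y-1),\qquad \kappa=a-0.263-(1-y)(b-\eta).$$

Since $\theta(z'-z)=1/l$ for the letter $\mathsf s$, substitution gives

$$a'+b'=\begin{cases}a+b-a/l&\text{after }\mathsf s,\\a+b-b/r&\text{after }\mathsf p.\end{cases}\tag{7}$$

We have $z<1.02$ and $\theta^i\ge e^{-z}>0.36$. By induction on (6),

$$|b-0.26\theta^i|\le\eta,\qquad \theta^i\le M\le\theta^i+2\eta.$$

In particular $b>0.09$, so $b$ never increases and $b\le0.26$. Next,

$$\kappa\ge M-b(2-z)-0.263\ge e^{-z}(0.48+0.26z)-0.265>0.\tag{8}$$

The last step holds because $e^{-z}(0.48+0.26z)$ is decreasing for $z\ge0$ and exceeds $0.268$ at $z=1.02$. Lastly,

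$$0<a\le M+\frac b{99}\le\theta^i+0.005<1.04\theta^i-0.004\le4b.\tag{9}$$

**The space.** Let $\Omega=[0,1]\times\{1,\dots,l\}^l$ with the uniform measure, and call the last $l$ coordinates $\xi_1,\dots,\xi_l$. Partition $\Omega$ according to its first coordinate:

| Region | $\Omega_Y$ | $N$ | $K$ | each of $Z_1,\dots,Z_r$ |
|---|---|---|---|---|
| Measure | $0.26$ | $0.263$ | $0.218$ | $0.259/r$ |

Let $\Omega_X$ be the complement of $\Omega_Y$. Define the *slices* $B_i=(\Omega_X\setminus N)\cap\{\xi_i=1\}$.

**The decoys.** We define $v_w$ for every nonempty prefix of every schedule, maintaining three invariants:

1. The uncovered measures of $\Omega_Y$, $N$ and $K$ are $b$, $0.263$ and $\kappa$.
2. The regions $Z_1,\dots,Z_j$ are covered. Each remaining one has uncovered measure $(b-\eta)/r$.
3. The slices $B_1,\dots,B_i$ are covered, and the covered set does not depend on $\xi_{i+1},\dots,\xi_l$.

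They hold initially, and they imply that $\Omega_X$ has uncovered measure $a$. Since the first coordinate is nonatomic, the sets below can be chosen to preserve invariant 3.

The decoy $v_{w\mathsf p}$ is $Z_{j+1}$ together with an uncovered subset of $K$ of measure $\eta/r$. There is room for it, because $\kappa-\eta/r=\kappa'>0$. Its gain is $b/r$.

The decoy $v_{w\mathsf s}$ is $B_{i+1}\cup E$. The set $E$ has measure $0.263/l$ and is taken from what remains uncovered after adding $B_{i+1}$. It consists of:

- measure $(b+u)/l$ in $\Omega_Y$;
- measure $(\eta+u)/(lr)$ in each of $Z_{j+1},\dots,Z_r$;
- the remainder in $K$.

The first two contributions are nonnegative and total at most $(b+3\eta)/l\le0.263/l$. They leave the positive measures $b'$ and $(b'-\eta)/r$, as required. The slice gains $(a-0.263)/l$, so the whole decoy gains $a/l$. By (7), the measure left in $K$ is $\kappa'$. This is positive by (8), so $K$ also has enough room.

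**This is a play.** Fix a history $w$, and consider decoys made for arbitrary histories.

A decoy in $X$ is a slice together with a set of measure $0.263/l$. By invariant 3, the slice gains either $0$ or $(a-0.263)/l$. So the decoy gains at most $a/l$.

A decoy in $Y$ is one of the regions $Z_1,\dots,Z_r$ together with a set of measure $\eta/r$. By invariant 2, it gains at most $b/r$.

Optimal items gain exactly $a/l$ and $b/r$. Since $a/l<b/r$ by (9), both (P1) and (P2) hold.

**The value.** Let $w$ be a full schedule, and let $y_i$ be the height of its $i$-th horizontal step. The uncovered measure at the end is $a+b=M+b/(l-1)$, which is at least

$$M=\theta^l+\frac\eta l\sum_{i=1}^l\theta^{l-i}\Big|\frac i{l-1}-y_i\Big|.$$

We have $\theta^{l-1}\ge1/e$, and $|i/(l-1)-x|\le3/l$ throughout the $i$-th horizontal step. Therefore

$$1-g(G_w)\ge\frac1e\Big(1-\frac1l+\eta A(w)-\frac{3\eta}l\Big)\ge\frac1e+\frac{A(w)}{3000}-\frac{0.4}l.$$

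Apply Lemma 1 with $\varepsilon=0.1/l$. ∎

**Proof of Corollary 1.** A schedule with at most $p$ batches has its horizontal steps at heights in a set $\{0=h_0\le\dots\le h_p=1\}$. The distance from $x$ to this set is at most $|x-y|$. Hence

$$A(w)\ge\frac14\sum_j(h_j-h_{j-1})^2\ge\frac1{4p},$$

and Theorem 3.2 gives the upper bound.

For the guarantee, take $h_j=\lfloor jr/p\rfloor/r$. Perform batch $j$ at the multiple of $1/l$ nearest to $(h_{j-1}+h_j)/2$. Consecutive heights differ by at most $2/p$, so $|x-y|\le1/p+1/(2l)\le3/(2p)$ throughout. Now apply Proposition 2. ∎

## 10 Proof of Theorem 3.3

### Part (a)

Use $\Omega=[0,1]\times\{1,\dots,l\}^l$ again. Partition it by the first coordinate into $\Omega_Y,Z,W$ of measures $0.27,0.27,0.46$, and let $\Omega_X=Z\cup W$. Put $J=\lfloor0.8l\rfloor$ and $a_i=0.73(1-\frac1{2l})^i$.

The decoys in $Y$ are $Z$ and $\Omega_Y$. The decoys in $X$ are the $l$ slices $\Omega_X\cap\{\xi_i=1\}$ and a chain of disjoint sets $C_1,\dots,C_J$. Each $C_i$ depends only on the first coordinate and has measure $a_{i-1}/(2l)$ in each of $Z$ and $\Omega_Y$. After $C_1,\dots,C_i$, both regions have uncovered measure $a_i-0.46$. For large $l$ this exceeds $0.02$, so the chain fits.

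The play is as follows.

- Before the personal update, choose $C_1,\dots,C_J$ and then unused slices.
- If the personal update follows at most $J$ shared updates, choose $Z$. Otherwise choose $\Omega_Y$.
- Afterwards, always choose the better of an unused slice and the next chain item, if one remains.

An unused slice always has the same gain as an item of $O_X$. Before the personal update, so does the next chain item. Later chain items never gain more than the next one. This proves (P1). The personal choice is maximal in $Y$ and gains more than $0.02>1/l$, which proves (P2).

Suppose $Z$ was chosen. The final set then contains $C_1,\dots,C_n$ and $l-n$ slices, for some $n$. With $t=n/l$, its uncovered measure is

$$a_n-0.46+0.46(1-1/l)^{l-n}=0.73e^{-t/2}+0.46e^{t-1}-0.46+O(1/l).$$

Split the first term on the right into two equal parts and apply the AM–GM inequality. Apart from the error term, the result is at least

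$$3\,(0.365^2\cdot0.46/e)^{1/3}-0.46>0.3874.$$

If $\Omega_Y$ was chosen, the uncovered measure is $a_J(1-1/l)^{l-J}\to0.73e^{-0.6}>0.4$. Lemma 1 completes the proof. ∎

### Part (b)

Let $U_i$ be the set after $i$ shared updates and no personal update. Put $R_i=1-F(U_i)$. Let $v_i\in Y$ be the personal choice at $U_i$, with gain $\gamma_i$. Then $F(O_X\mid U_i)\ge R_i-\gamma_i$, and so

$$R_i-R_{i+1}\ge(R_i-\gamma_i)/l.\tag{10}$$

Let $1-L$ be the best value among the $l+1$ schedules. Put $n=\lfloor0.555l\rfloor$, $t=n/l$ and $\sigma=(R_n-2\gamma_n)_+$. For $i\le n$,

$$F(O_X\mid U_i\cup\{v_i\})\ge F(O_X\mid U_n\cup\{v_i\})\ge F(O_X\mid U_n)-\gamma_n\ge R_n-2\gamma_n.$$

The left side is nonnegative, so it is at least $\sigma$. By Proposition 1 with equal weights, the remaining $l-i$ shared updates gain at least $(1-e^{i/l-1})\sigma$. Therefore

$$R_i-\gamma_i\ge L+(1-e^{i/l-1})\sigma\qquad(i\le n).\tag{11}$$

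Sum (10) over $i<n$, use (11), and bound the decreasing sum below by its integral. This gives

$$1-R_n\ge tL+(t-e^{t-1}+1/e)\sigma.$$

Inequality (11) at $i=n$ also gives

$$R_n=2(R_n-\gamma_n)-(R_n-2\gamma_n)\ge2L+(1-2e^{t-1})\sigma.$$

Adding the two,

$$1\ge(2+t)L+(1+t+1/e-3e^{t-1})\sigma.$$

The coefficient of $\sigma$ is concave in $t$ and positive at $t=0$ and $t=0.555$. Hence $L\le1/(2.555-1/l)<0.392$ for $l\ge300$. ∎

## 11 Proof of Theorem 3.4

Continue the independent draws for all $k$ rounds. Let $D_t$ be the walk that moves by $1/l$ on $\mathsf s$ and by $-1/r$ on $\mathsf p$, interpolated linearly to real $t$. Its steps have mean $0$ and variance $1/(lr)$.

The algorithm's actual count of shared updates at time $t$ is the unconstrained count clipped to $[t-r,l]$. So the actual value $D_t^*$ of $x-y$ is $D_t$ clipped to $[-(k-t)/l,\,(k-t)/r]$. Since $dt=l\,dx+r\,dy$, identity (5) gives

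$$A(w)=\frac1k\int_0^k|D_t^*|\,dt.$$

Now $\mathbb E|D_t^*|\le\mathbb E|D_t|\le\sqrt{t/(lr)}$. Hence $\mathbb EA(w)\le\frac23\sqrt{k/(lr)}$, and Proposition 2 gives the guarantee.

For the converse, let $r\ge25$, $l\ge4r$ and $t\in[k/4,k/2]$. The variable $D_t$ is a sum of independent centered terms, each at most $1/r$ in absolute value. Its variance satisfies $s^2\ge\lfloor t\rfloor/(lr)\ge1/(4r)$. Thus

$$\mathbb ED_t^4\le3s^4+s^2/r^2\le4s^4.$$

The Paley–Zygmund inequality, applied to $D_t^2$, gives

$$\Pr\big[|D_t|\ge s/2\big]\ge\Big(\frac34\Big)^2\frac{s^4}{\mathbb ED_t^4}\ge\frac9{64}.$$

The clipping interval contains $[-1/2,1/2]$, so $\mathbb E|D_t^*|\ge9/(256\sqrt r)$. Integrating over $[k/4,k/2]$ yields $\mathbb EA(w)\ge1/(120\sqrt r)$.

On the instance of Theorem 3.2, the expected ratio is therefore at most

$$1-\frac1e-\frac1{360000\sqrt r}+\frac1{8r},$$

which proves the claim for large $r$. ∎
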